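# What Can a Soft Prompt Compute? An Analysis of Relational Tasks in Memory-Augmented Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the memory-augmented hidden Markov model (HMM) of Wei, Xie and Ma, each token depends on one cell of a latent memory, and the known guarantees for head and prompt tuning recover a property of one cell. We ask which relations among the cells a soft prompt can make the frozen model compute. For prompts that rule out no memory, we show that 1) in almost every such HMM, even with a two-token vocabulary, a prompt of polynomial length and a linear head output the exact posterior mean of any given formula in the cells, 2) the shortest prompt that decides a property of the memory is polynomially related to the shortest algebraic branching program of a specified width that decides it, and 3) for positive transitions and generic emissions, prompts compute every function of the memory exactly when the hidden states are not independent. The price is precision: under strong mixing, a head that reads boundedly many positions decides parity only with an exponentially small margin.

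## 1 Introduction

Prompt tuning adapts a frozen language model by training embedding vectors that are prepended to its input [2]. Wei, Xie and Ma [1] explain its success through a generative model of text. In their memory-augmented HMM, a document has a persistent memory with $N$ cells, holding for example a subject, a location and a sentiment. A Markov chain, which plays the role of syntax, chooses the cell that each token describes. The pretrained model computes exact conditional probabilities, and the downstream label depends on the posterior of one cell.

Many tasks concern several cells. One may want to know whether two mentions refer to the same entity, or whether a list of facts satisfies a rule. No emission probability involves two cells, so the generative model need not contain any such relation. We ask whether a prompt can make the model compute it anyway, and how long the prompt must be.

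There are three obstacles. A prompt vector can only reweight hidden states, each according to one cell. Between consecutive vectors, the model applies a fixed transition matrix that forgets the past. Finally, one short prompt must act correctly under exponentially many memories without distorting their posterior.

First, we show that these obstacles can be overcome. If the transition matrix is ergodic and invertible, and two hidden states have different emissions, every arithmetic formula in the cells can be compiled into a prompt of polynomial length (Theorem 3.3). A linear head then outputs the posterior mean of the formula exactly, on inputs of every length.

Second, we prove a converse. Up to a polynomial, the prompt length needed to decide a property equals its algebraic branching program length, at width twice the number of hidden states (Theorem 4.2). This quantity does not depend on the transition or emission probabilities. We also prove unconditional bounds on length and margin (Proposition 4.3).

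Third, we identify the source of this power. For positive transition matrices, any dependence between consecutive hidden states suffices. Without such dependence, a prompt that rules out no memory cannot test whether two cells are equal (Theorem 5.1).

In summary, a soft prompt can use the model's syntax states as the registers of a program whose input is the latent memory.

### 1.1 Related works

The closest results are Theorems 4.3, 4.6 and C.6 of [1]. They treat one cell, assume linearly independent emission vectors, and use an attention head. They apply to inputs for which some hidden state is certain to be "recoverable". If $N\ge2$ and all transitions are positive, no input has this property. Our guarantees cover all inputs and all functions of the memory, but use longer prompts and a rank condition on the transitions.

Bayesian accounts of prompting study how a prompt shifts the posterior over latent tasks [3, 4, 5]. The prompts constructed here leave the posterior of the memory unchanged. Universality of prompting is known for specially constructed transformers [6, 7] and for random attention layers [8]. In our setting the data distribution fixes the model, and the arguments of the formula are never observed. To our knowledge, no earlier work treats relational tasks or characterizes prompt length in this setting.

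We borrow several tools. Multiplication by commutators is due to Barrington [9] and Ben-Or and Cleve [10]. A version with $2\times2$ matrices appears in [11], and Moitra et al. [12] connect posterior inference on trees to the same complexity class. Perturbing a nominal trajectory and working in its moving frame is standard in control theory [13], and steering many systems with one input is the subject of ensemble control [14]. Our use of a reference prediction resembles contextual calibration [15].

## 2 Formulations and notations

**Data distribution.** The memory $M=(M_1,\dots,M_N)\in\mathcal M^N$ has an arbitrary prior. It is independent of a Markov chain $H_0,H_1,\dots$ on $\mathcal H=[N]\times\mathcal S$. We write $n=|\mathcal H|$, $\pi_0=P[H_0]$, and $A=P[H_i\mid H_{i-1}]$, so the columns of $A$ sum to one. Given $M=m$ and $H_i=(j,s)$, the token $X_i\in\mathcal X$ has law $W_{:,(m_j,j,s)}$. Let $W_m$ be the $|\mathcal X|\times n$ matrix with these columns. All alphabets are finite.

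**Pretrained model.** We use the message passing model $\overline G$ of [1, Section 4.2 and Appendix C.2]. An embedding is a vector $u\in[0,1]^{\mathcal M\times\mathcal H}$. It represents a possibly fake token that state $(j,s)$ emits with probability $u_{(m_j,j,s)}$. A real token $z$ has embedding $e(z)=W_{z,:}$. The output $\overline G_i$ is the law of a real token at position $i$, given the tokens at all other positions. The all-ones embedding carries no information, and we call it a *mask*.

**Prompt and head.** A prompt is a sequence of embeddings $u_1,\dots,u_L$. A linear head reads a set $\mathcal I\subseteq[L]$ of mask positions and outputs

$$\sigma(x)=\sum_{i\in\mathcal I}b_i^\top\overline G_i\big(u_1,\dots,u_L,e(x_1),\dots,e(x_T)\big).$$

Each prompt vector has $|\mathcal M|n$ entries, like a token embedding. We do not use the vectors of dimension $|\mathcal M|^Nn$ permitted in [1, Appendix C.3].

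Let $D_u(m)$ be the diagonal matrix with entries $u_{(m_j,j,s)}$. The *transfer matrix* of a sequence $u_1,\dots,u_t$ is $D_{u_t}(m)A\cdots D_{u_1}(m)A$. Define

$$\zeta(m)=D_{u_L}(m)A\cdots D_{u_1}(m)A\,\pi_0,\qquad \beta_m(x)_h=\Pr(X_{1:T}=x\mid M=m,H_0=h).$$

For $i\in\mathcal I$, replace the factor $D_{u_i}(m)=I$ in $\zeta(m)$ by $\operatorname{diag}(W_m^\top b_i)$. Let $\nu(m)$ be the sum of the resulting vectors over $i\in\mathcal I$. Summing over hidden paths gives

$$\sigma(x)=\frac{\sum_m\Pr(M=m)\,\nu(m)^\top\beta_m(x)}{\sum_m\Pr(M=m)\,\zeta(m)^\top\beta_m(x)},\tag{2.1}$$

with $0/0=0$ as in [1]. A prompt is *admissible* if $\zeta(m)\ne0$ for all $m$, meaning that it rules out no memory. Every prompt with positive entries is admissible.

**Downstream tasks.** A prompt *computes* $f:\mathcal M^N\to\mathbb R$ if, for some linear head,

$$\sigma(x)=\mathbb E[f(M)\mid X_{1:T}=x]$$

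for every input $x$ of positive probability. It then recovers the label $\mathbb 1(\mathbb E[f(M)\mid x]\ge0)$. The memory tasks of [1] are the case $f(m)=\mu_{m_{j^\star}}$.

**Notations.** We write $\delta_h$ for a standard basis vector, $E_{pq}=\delta_p\delta_q^\top$, and $SL_k$ for the real $k\times k$ matrices of determinant one. The operations $\odot$ and $/$ on vectors are entrywise. All constants in $O(\cdot)$ are absolute.

## 3 Analysis for invertible transitions

A *formula* is a binary tree with gates $+$ and $\times$, whose leaves are arbitrary real functions of a single cell. Every $f$ has a formula. For example, equality of two cells is $\sum_{a\in\mathcal M}\mathbb 1(m_1=a)\mathbb 1(m_2=a)$.

We keep the regularity condition of [1] and replace linear independence of the emissions by a condition on two states.

**Assumption 3.1 (Regularity).** The hidden chain is irreducible and aperiodic, and $\pi_0$ has full support.

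**Assumption 3.2 (Two distinguishable states).** There are states $h,h'$ with $W_m\delta_h\ne W_m\delta_{h'}$ for every $m$.

**Theorem 3.3.** *Suppose that Assumptions 3.1 and 3.2 hold, $A$ is invertible, and $n\ge3$. If $f$ has a formula of depth $d$, then $f$ is computed by an admissible prompt of length*

$$O\big(n^2(4^d+|\mathcal M|)\big),$$

*with a linear head that reads two positions.*

Formulas can be rebalanced to depth logarithmic in their size [16], so the length is polynomial in the formula size, $n$ and $|\mathcal M|$. For $|\mathcal X|\ge2$, the hypotheses hold for almost every $(A,W,\pi_0)$.

The idea is to write the value of a formula $\phi$ into the hidden state under a mask. Let $w=\delta_h-\delta_{h'}$. We construct a block of prompt vectors, beginning with a mask, such that

$$P[H_1\mid M=m,\ \text{block}]=\rho+\kappa\,\phi(m)\,w\qquad\text{for every }m,\tag{3.1}$$

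where $\rho$ is fixed and $\kappa$ is small. The block has the same probability under every memory and ends by resetting the chain to $\pi_0$. It therefore does not affect inference from the input. A second block with $\kappa=0$ lets the head subtract the contribution of $\rho$. What remains is proportional to $\mathbb E[\phi(M)\,b^\top W_Mw\mid x]$, and we take $\phi(m)=f(m)/(b^\top W_mw)$.

To obtain (3.1), we show that varying the weight of a single state over $n^2$ positions produces any small perturbation of a suitable transfer matrix. The perturbation may depend on that state's cell. Commutators of such perturbations multiply values from different cells, with no error terms. The proof is in Appendix A.

### 3.1 Reading a single position

The second block is unnecessary when some feature of the syntax can be read independently of the memory.

**Corollary 3.4.** *Suppose that Assumption 3.1 holds, $A$ is invertible, and $n\ge3$. Suppose that for some $b$, the vector $W_m^\top b$ is independent of $m$ and is not a multiple of $\mathbf 1$. Then every formula of depth $d$ is computed by an admissible prompt of length $O(n^24^d)$ and a linear head on $\overline G_1$.*

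One token whose emission probability varies with the hidden state but not with the memory is enough. The articles discussed in [1] are an example: they say nothing about the memory, yet a prompt can make the predicted probability of "the" report any formula in it.

The hypothesis on $b$ also follows from Assumption 4.2 of [1]. That assumption allows us to choose $b$ with inner product one with every emission vector of one recoverable state, and zero with all other emission vectors.

## 4 Analysis of prompt length

For lower bounds we ask much less of a prompt than exact computation. We only require it to classify long documents correctly.

**Assumption 4.1 (Identifiable memory).** The prior of $M$ has full support, and the posterior probability of the true memory tends to one in probability as $T\to\infty$.

Let $\pi$ be the stationary law of $A$. If the vectors $W_m\pi$ are distinct, token frequencies identify the memory, and martingale convergence gives the required limit. This holds for almost every $W$ when $|\mathcal X|\ge2$.

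A prompt *decides* a property $f:\mathcal M^N\to\{\pm1\}$ with margin $\gamma>0$ if some head with $\sum_i\|b_i\|_\infty\le1$ satisfies

$$\Pr\big(f(M)\,\sigma(X_{1:T})\ge\gamma\big)\to1\qquad\text{as }T\to\infty.$$

Let $\mathrm{PL}(f)$ be the least length of an admissible prompt that decides $f$ with some positive margin. The head may read any number of masks.

An *algebraic branching program* of width $k$ and length $\ell\ge1$ is an expression

$$p(m)=v^\top Y_\ell(m)\cdots Y_1(m)\,v',$$

where $v,v'$ are fixed and each entry of each $k\times k$ matrix $Y_i$ is a real function of one cell. Let $\mathrm{BP}(f)$ be the least length of a program of width $2n$ with $f(m)p(m)>0$ for all $m$.

**Theorem 4.2.** *Under Assumption 4.1 and the hypotheses of Theorem 3.3, every property $f$ satisfies*

$$\mathrm{BP}(f)\ \le\ \mathrm{PL}(f)\ \le\ O\big(n^2(N\cdot\mathrm{BP}(f)^6+|\mathcal M|)\big).$$

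*The upper bound is attained with a head that reads two positions.*

Thus all such pretrained models of a given size have the same short-prompt tasks, up to a polynomial change in length.

The signal $\kappa$ in our construction is very small. The next result shows that a small signal cannot be avoided in general.

**Proposition 4.3.** *Suppose that Assumptions 3.1 and 4.1 hold and $\mathcal M=\{\pm1\}$. Every prompt that decides the parity $m_1\cdots m_N$ has length at least $N$.*

*Suppose also that $\varepsilon=\min A_{h,h'}/\max A_{h,h'}>0$. If the prompt is admissible and the head reads $q$ positions, then*

$$\gamma\le4(1-\varepsilon)^{\lfloor N/(2q)\rfloor}.$$

For comparison, Theorem 3.3 computes parity with length $O(n^2N^2)$. The proofs for this section are in Appendix B.

## 5 Analysis for positive transitions of any rank

When all transitions are positive, invertibility can be replaced by a necessary and sufficient condition. Note that $A$ has rank one exactly when $H_1,H_2,\dots$ are independent. In that case a document is a bag of words given its memory.

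**Theorem 5.1.** *Let $A$ have positive entries, let $\pi_0$ and the prior of $M$ have full support, and let $N,|\mathcal M|,|\mathcal X|\ge2$. For almost every $W$, the following hold.*

1. *If $\operatorname{rank}A\ge2$, every $f:\mathcal M^N\to\mathbb R$ is computed by an admissible prompt with a head that reads two positions. Every Boolean formula of fan-in two and depth $d$, whose leaves are predicates of single cells, is decided by such a prompt of length $2^{O(d)}+(N|\mathcal M|)^{O(1)}$.*
2. *If $\operatorname{rank}A=1$, every property decided by an admissible prompt is the sign of a function $\sum_jg_j(m_j)$. In particular, no admissible prompt decides whether $M_1=M_2$.*

The proof, in Appendix C, finds two states that can hold a two-dimensional register and runs a Boolean version of the commutator construction on them.

## 6 Conclusion

In the abstraction of [1], soft prompts execute branching programs on the latent memory, and their length is determined up to a polynomial by the length of those programs. Our results concern the existence of prompts. We do not show that gradient descent finds them, and we report no experiments.

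The results also show how strong the abstraction is. With a uniform prior and an empty input, the prompted model counts the satisfying assignments of a formula. One should therefore not expect an efficient network to match $\overline G$ exactly on all soft inputs. It remains open to characterize the tasks that can be decided with an inverse-polynomial margin.

## A Proofs for Section 3

For use in Section 4, we allow formulas whose leaves take values in $k\times k$ matrices. The *cost* of a leaf is one, and

$$\operatorname{cost}(F+F')=\operatorname{cost}F+\operatorname{cost}F',\qquad \operatorname{cost}(FF')=2\operatorname{cost}F+2\operatorname{cost}F'.$$

A formula of depth $d$ has cost at most $4^d$. A matrix formula *represents* $\phi$ if its first row is $(\phi(m),0,\dots,0)$.

A *small program* for $\phi$, of dimension $k$ and length $R$, consists of cells $j_1,\dots,j_R$ and matrices $Q_r(a,\kappa)\in SL_k$ for $a\in\mathcal M$ and $\kappa\in\mathbb R$. The matrices must be continuous in $\kappa$, equal $I$ at $\kappa=0$, and satisfy

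$$v^\top Q_R(m_{j_R},\kappa)\cdots Q_1(m_{j_1},\kappa)=v^\top+\kappa\,\phi(m)\,v'^\top\tag{A.1}$$

for some fixed linearly independent $v,v'$. By conjugating all the matrices, we can make $(v,v')$ any independent pair without changing the cells.

The first lemma is the construction of [10], scaled to stay near the identity.

**Lemma A.1.** *If a $k\times k$ matrix formula of cost $R$ represents $\phi$ and $3k\le n$, then $\phi$ has a small program of dimension $n$ and length $R$.*

The second lemma will implement one instruction of a small program.

**Lemma A.2.** *Let $k\ge2$, let $B$ be an invertible nonnegative $k\times k$ matrix with an entrywise positive power, and let $Z$ have rank one. There are $t\le k^2$ and diagonal matrices $D_1,\dots,D_t$, with diagonal entries in $(0,1)$, for which*

$$\Psi(\theta)=D_t(I+\theta_tZ)B\cdots D_1(I+\theta_1Z)B$$

*has the following property. On a neighborhood of $I$ in $SL_k$ there is a continuous map $Q\mapsto\theta(Q)$ with $\theta(I)=0$ and $\Psi(\theta(Q))=\Psi(0)Q$.*

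The third lemma reads out the result. Fix a state $\ast$ and put $\alpha=A\pi_0>0$. Let $t_0\ge1$ be least with $A^{t_0}>0$; Wielandt's bound gives $t_0\le n^2$. A *probe* is a mask followed by embeddings, the last of which is the indicator of state $\ast$. The transfer matrix of the part after the mask has the form $\delta_\ast\lambda(m)^\top$. We call $\lambda(m)$ the likelihood vector of the probe.

**Lemma A.3.** *Let $\mathbf 1^\top w=0$ and $\kappa\ne0$. Suppose that two probes have likelihood vectors $\lambda_0+\kappa\phi(m)\,w/\alpha$ and $\lambda_0$, where $\lambda_0\ne0$ does not depend on $m$. For every $b$, the function $\phi(m)\,b^\top W_mw$ is computed by an admissible prompt consisting of the two probes and $2t_0$ further vectors. The head reads the leading mask of each probe. If $W_m^\top b$ does not depend on $m$, the second probe can be omitted.*

**Proof of Theorem 3.3.** We prove a more general statement: if a matrix formula of cost $R_0$ and dimension at most $n/3$ represents $f$, then length $O(n^2(R_0+|\mathcal M|))$ suffices.

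Let $w=\delta_h-\delta_{h'}$, with $h,h'$ from Assumption 3.2. The finitely many vectors $W_mw$ are nonzero, so some $b$ has $c(m):=b^\top W_mw\ne0$ for all $m$. The function $c$ depends on at most two cells. Summing over the value of one of them gives a formula of cost at most $4|\mathcal M|$ for $1/c$. By Lemma A.1, $\phi=f/c$ has a small program of dimension $n$ and length $R\le2R_0+8|\mathcal M|$.

For each cell $j$, choose a state $h_j$ with cell index $j$. Apply Lemma A.2 with $B=A$ and $Z=E_{h_jh_j}$, and call the resulting map $\Psi_j$. Each matrix $D_i(I+\theta_iZ)$ is diagonal, and $\theta_i$ affects only its entry at $h_j$. If $\theta_i$ is a small function of $m_j$, this matrix is therefore $D_u(m)$ for a valid embedding $u$. Hence, for every $Q:\mathcal M\to SL_n$ with values near $I$, some sequence of at most $n^2$ embeddings has transfer matrix $\Psi_j(0)Q(m_j)$.

Define $C_0=I$ and $C_r=\Psi_{j_r}(0)C_{r-1}$. These matrices are nonnegative and invertible, and they depend on the program only through its cells. At stage $r$, implement

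$$Q(a)=C_{r-1}Q_r(a,\kappa)C_{r-1}^{-1}.$$

For sufficiently small $\kappa$ this is possible at every stage. The conjugations telescope, so the total transfer matrix is exactly

$$C_R\,Q_R(m_{j_R},\kappa)\cdots Q_1(m_{j_1},\kappa).\tag{A.2}$$

Put a mask before these embeddings and the indicator of $\ast$ after them. Let $\lambda_0^\top=\delta_\ast^\top AC_R$. This vector is nonnegative and nonzero, while $w/\alpha$ has entries of both signs, so the two are independent. Before fixing $\kappa$, conjugate the program so that $v=\lambda_0$ and $v'=w/\alpha$.

By (A.1) and (A.2), the probe has likelihood vector $\lambda_0+\kappa\phi(m)w/\alpha$. Use it once with a small $\kappa\ne0$ and once with $\kappa=0$. Lemma A.3 gives a prompt of length at most $2(n^2R+2+t_0)$ that computes $\phi c=f$. ∎

**Proof of Corollary 3.4.** Let $g=W_m^\top b$. Choose $w=\delta_h-\delta_{h'}$ with $g^\top w\ne0$, and rescale $b$ so that $c=g^\top w=1$. Repeat the preceding proof with $\phi=f$ and use the last statement of Lemma A.3. ∎

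It remains to prove the three lemmas.

**Proof of Lemma A.1.** Split the first $3k$ coordinates into three blocks. For distinct $p,q\in\{1,2,3\}$, let $U_{pq}(F)$ be the $n\times n$ identity with $F$ added in block $(p,q)$. If $r$ is the third index, then

$$U_{pq}(F)U_{pq}(F')=U_{pq}(F+F'),$$

$$U_{pr}(F)U_{rq}(F')U_{pr}(-F)U_{rq}(-F')=U_{pq}(FF').$$

We claim that $U_{pq}(\kappa F(m))$ is a product of $\operatorname{cost}F$ matrices of the kind allowed in a small program, with cells that do not depend on $\kappa$. This is immediate for a leaf, and the first identity handles sums. For products, apply the second identity to $\sqrt{|\kappa|}\,F$ and $\operatorname{sgn}(\kappa)\sqrt{|\kappa|}\,F'$. Both scalars are continuous in $\kappa$ and vanish at zero. Finally, $U_{12}(\kappa F(m))$ satisfies (A.1) with $v=\delta_1$ and $v'=\delta_{k+1}$. ∎

**Proof of Lemma A.2.** Let $\mathfrak g$ be the space of all $k\times k$ matrices if $\operatorname{tr}Z\ne0$, and the space of traceless matrices otherwise. Put $P_i=BD_{i-1}B\cdots D_1B$, with $P_1=B$. Then

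$$\Psi(0)^{-1}\partial_i\Psi(0)=P_i^{-1}ZP_i=:Y_i\in\mathfrak g.$$

We will choose the diagonals so that the first $\dim\mathfrak g$ of these matrices form a basis of $\mathfrak g$.

*Step 1: the possible values of the $Y_i$ span $\mathfrak g$.* Let $\mathcal V$ be the span of $P^{-1}B^{-1}ZBP$, where $P$ ranges over all products of $B$ and positive diagonal matrices. Conjugation by each of these generators maps $\mathcal V$ into itself, and hence onto itself. Call a subspace with this property invariant. Every $BPB$ is a possible value of some $P_i$, so it suffices to show that $\mathcal V=\mathfrak g$.

An invariant subspace consisting of diagonal matrices contains only scalar matrices. Indeed, suppose that $B^t>0$ and that $Y$ and $Y'=B^tYB^{-t}$ are diagonal. Then $B^tY=Y'B^t$ gives $Y_{qq}=Y'_{pp}$ for all $p,q$.

Since $\mathcal V$ contains a matrix of rank one, some element of $\mathcal V$ has a nonzero off-diagonal entry, say at $(i,j)$. Conjugation by $\operatorname{diag}(d)$ scales the off-diagonal entries by the distinct nonconstant monomials $d_p/d_q$. Linear combinations of conjugates therefore isolate each such entry, and $E_{ij}\in\mathcal V$.

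Now fix $p\ne q$ and consider $P=D_tB\cdots D_1B$. The $(p,q)$ entry of $PE_{ij}P^{-1}$ is $P_{pi}(P^{-1})_{jq}$. The first factor is positive for all large $t$. The matrix $B^{-1}$ is irreducible, because it has the same invariant coordinate subspaces as $B$. Its graph of nonzero entries thus has arbitrarily long walks from $q$ to $j$. Distinct walks contribute distinct monomials in the inverse diagonal entries to $(P^{-1})_{jq}$. So both factors are nonzero for some $P$, and isolating that entry gives $E_{pq}\in\mathcal V$.

The annihilator of $\mathcal V$ under the pairing $\operatorname{tr}(YY')$ is now invariant and diagonal, so it is scalar. Thus $\mathcal V$ contains all traceless matrices, and $\mathcal V=\mathfrak g$.

*Step 2: one sequence suffices.* Suppose that $D_1,\dots,D_t$ have been fixed. The possible later values of $Y_i$ are the matrices from Step 1, conjugated by the fixed matrix $D_tP_t$. They still span $\mathfrak g$. We can therefore extend the sequence repeatedly until its own matrices $Y_i$ span $\mathfrak g$.

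*Step 3: the sequence can have length $\dim\mathfrak g$.* Regard the diagonal entries as indeterminates and work over their field of rational functions. Suppose that $Y_{t+1}$ lies in the span of $Y_1,\dots,Y_t$. Replace every $D_i$ by $D_{i+1}$ and conjugate by $D_1B$. This turns $Y_i$ into $Y_{i+1}$, so $Y_{t+2}$ lies in the span of $Y_2,\dots,Y_{t+1}$. By induction, every $Y_i$ lies in the span of the first $t$. Step 2 then forces $t\ge\dim\mathfrak g$.

Hence the first $\dim\mathfrak g$ matrices are independent over the field. They remain independent for some numerical choice of diagonal entries in $(0,1)$.

Since $\det(I+\theta_iZ)=1+\theta_i\operatorname{tr}Z$, the map $\theta\mapsto\Psi(0)^{-1}\Psi(\theta)$ takes values in $SL_k$ when $\operatorname{tr}Z=0$. Otherwise it takes values in $GL_k$ near zero. In both cases its derivative at zero is an isomorphism onto the tangent space $\mathfrak g$. The inverse function theorem completes the proof. ∎

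**Proof of Lemma A.3.** Append to each probe $t_0-1$ masks and one embedding with

$$D_u=c_0\operatorname{diag}\big(\pi_0/(A^{t_0}\delta_\ast)\big),$$

where $c_0>0$ keeps the entries at most one. These vectors send $\delta_\ast$ to $c_0\pi_0$. Call each extended probe a block.

A block with likelihood vector $\lambda$ sends $\pi_0$ to $c_0(\lambda^\top\alpha)\pi_0$. If the factor at its leading mask is replaced by $\operatorname{diag}(g)$, it sends $\pi_0$ to $c_0\,g^\top(\alpha\odot\lambda)\,\pi_0$. Since $\mathbf 1^\top w=0$, both blocks have $\lambda^\top\alpha=z:=\lambda_0^\top\alpha>0$ for every $m$.

Concatenate the blocks, and give their leading masks the head weights $zb/\kappa$ and $-zb/\kappa$. Then

$$\zeta(m)=(c_0z)^2\pi_0,\qquad \nu(m)=(c_0z)^2\,\phi(m)\,(b^\top W_mw)\,\pi_0.$$

As $\pi_0^\top\beta_m(x)=\Pr(X_{1:T}=x\mid M=m)$, equation (2.1) is Bayes' formula for the claimed posterior mean.

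If $W_m^\top b=g$ for all $m$, use only the first block. Give it the head $(z/\kappa)(b-b_0\mathbf 1)$, where $b_0=g^\top(\alpha\odot\lambda_0)/z$. Since $W_m^\top\mathbf 1=\mathbf 1$, we obtain $\zeta(m)=c_0z\pi_0$ and $\nu(m)=\phi(m)(g^\top w)\zeta(m)$, as required. ∎

## B Proofs for Section 4

We first remove the input from the lower bound problem.

**Lemma B.1.** *Under Assumptions 3.1 and 4.1, a prompt that decides $f$ with margin $\gamma$ satisfies*

$$f(m)\,\mathbf 1^\top\nu(m)\ge\gamma\,\mathbf 1^\top\zeta(m)\qquad\text{for every }m.$$

**Proof.** Put $r_m(x)=\beta_m(x)/(\pi_0^\top\beta_m(x))$, with $r_m(x)=0$ if $\beta_m(x)=0$. Its entries lie in $[0,1/\min_h\pi_0(h)]$. Fix $m$, write $X=X_{1:T}$, and condition on $M=m$. The random variable

$$\sum_{m'}\Pr(M=m'\mid X)\,\big(f(m)\nu(m')-\gamma\zeta(m')\big)^\top r_{m'}(X)$$

is bounded uniformly in $T$. By (2.1), it is nonnegative with probability tending to one. By Assumption 4.1, its difference from $(f(m)\nu(m)-\gamma\zeta(m))^\top r_m(X)$ tends to zero in probability. Take expectations and use $\mathbb E[r_m(X)\mid M=m]=\sum_x\beta_m(x)=\mathbf 1$. ∎

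For an admissible prompt, let $\mathbb E_m$ denote expectation given $M=m$ and the prompt's fake tokens. Lemma B.1 then says that

$$f(m)\sum_{i\in\mathcal I}\mathbb E_m\big[(W_m^\top b_i)_{H_i}\big]\ge\gamma.\tag{B.1}$$

**Proof of Theorem 4.2.** Suppose that an admissible prompt of length $L$ decides $f$. By Lemma B.1, $p(m)=\mathbf 1^\top\nu(m)$ satisfies $f(m)p(m)>0$. Set $b_i=0$ for $i\notin\mathcal I$. Then $p$ is the branching program with $v'=(\pi_0,0)$, $v=(0,\mathbf 1)$ and layers

$$Y_i(m)=\begin{pmatrix}D_{u_i}(m)A&0\\ \operatorname{diag}(W_m^\top b_i)A&D_{u_i}(m)A\end{pmatrix}.$$

Each entry depends on one cell, so $\mathrm{BP}(f)\le L$.

Conversely, let $p$ be a program of width $2n$ and length $\ell$ with $f(m)p(m)>0$. Put $k=\lfloor n/3\rfloor$. Since $10k\ge2n$, we can pad the layers with zeros to form $10\times10$ arrays of $k\times k$ blocks. Absorb $\delta_1v^\top$ and $v'\delta_1^\top$ into the end layers, so that the product is $p(m)E_{11}$.

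Every block of every layer is a sum of $N$ matrix-valued leaves. Every block of a product of two such arrays is a sum of ten block products. Splitting the layers in half recursively gives a formula that represents $p$ and has cost at most

$$N\cdot40^{\lceil\log_2\ell\rceil}\le40N\ell^6.$$

The general statement in the proof of Theorem 3.3 gives a prompt of the claimed length that computes $p$. By Assumption 4.1, its output tends to $p(M)$ in probability. After rescaling the head, it decides $f$ with positive margin. ∎

**Proof of Proposition 4.3.** We use the classical fact that parity is orthogonal to every polynomial of degree less than $N$ on $\{\pm1\}^N$ [17].

The polynomial $p(m)=\mathbf 1^\top\nu(m)$ has degree at most $L$. Some $\zeta(m)$ is nonzero, since otherwise $\sigma=0$. Lemma B.1 gives $\sum_mf(m)p(m)>0$, so $L\ge N$.

For the margin we use the standard forgetting argument for HMMs [18]. Put $t=\lfloor N/(2q)\rfloor$. We may assume $t\ge1$, since $\gamma\le1$. Fix $m$ and $i\in\mathcal I$. Under $\mathbb E_m$, a hidden path has weight

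$$\pi_0(h_0)\prod_{r=1}^LA_{h_r,h_{r-1}}D_{u_r}(m)_{h_rh_r}.$$

Set $h_{i-t}=a$ and $h_{i+t}=a'$, and keep only the factors involving states strictly between these positions. If an endpoint lies outside $\{0,\dots,L\}$, impose no condition on that side. Let $\mu_{a,a'}$ be the resulting law of $H_i$. Its normalizer is positive, because $A>0$ and admissibility makes every $D_{u_r}(m)$ nonzero. The true law of $H_i$ is a mixture of the $\mu_{a,a'}$.

For fixed $a'$, the states in the window form a Markov chain started at $a$. Its probability of moving from $h$ to $h'$ is proportional to $A_{h',h}\psi(h')$, where $\psi\ge0$ is nonzero and depends on the position but not on $a$ or $h$. This probability is at least $\varepsilon\psi(h')/\|\psi\|_1$. By coupling, changing $a$ changes $\mu_{a,a'}$ by at most $(1-\varepsilon)^t$ in total variation. The same argument run backwards applies to $a'$.

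Replacing each law in (B.1) by the corresponding $\mu_{\ast,\ast}$ therefore changes the sum by at most $4(1-\varepsilon)^t$. Each new term is a ratio of polynomials in $m$ of degree at most $2t-1$, with positive denominator. If $\gamma>4(1-\varepsilon)^t$, clearing denominators gives a polynomial of degree at most $q(2t-1)<N$ that has the sign of parity everywhere. This is impossible. ∎

## C Proofs for Section 5

With a two-dimensional register we need a replacement for Lemma A.1.

**Lemma C.1.** *A $\{0,1\}$-valued formula with AND and NOT gates, having at most $d$ binary AND gates on each path, has a small program of dimension two and length at most $10^d$. A real linear combination of such formulas has a small program whose length is the sum of their lengths.*

**Proof.** Write $U_{pq}(a)=I+aE_{pq}$ in dimension two. We construct $U_{12}(\kappa\phi(m))$ as a product of the required kind. Transposition then gives $U_{21}(\kappa\phi(m))$, and linear combinations follow from $U_{12}(a)U_{12}(a')=U_{12}(a+a')$.

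A leaf needs one factor. For negation, use $U_{12}(\kappa)U_{12}(-\kappa\phi)$ and absorb the constant matrix into its neighbor.

For the conjunction of $\phi$ and $\psi$, let $\rho=1+a^2$. Direct multiplication gives

$$U_{12}(a)\,U_{21}(a)\,U_{12}(-a/\rho)\,U_{21}(-a\rho)=\operatorname{diag}(\rho,1/\rho)=:\Lambda.$$

Multiplying all four arguments by $\phi\in\{0,1\}$ produces $\Lambda^\phi$ from four programs for $\phi$. Reversing the order and negating the arguments produces $\Lambda^{-\phi}$. Moreover,

$$\Lambda^{\phi}\,U_{12}(t\psi)\,\Lambda^{-\phi}\,U_{12}(-t\psi)=U_{12}\big((\rho^2-1)\,t\,\phi\psi\big).$$

Choose $a\ge0$ with $\rho^2-1=\sqrt{|\kappa|}$, and put $t=\operatorname{sgn}(\kappa)\sqrt{|\kappa|}$. This uses ten subprograms, whose parameters are continuous in $\kappa$ and vanish at zero. ∎

**Proof of Theorem 5.1.** Assumption 3.1 holds with $t_0=1$, and Assumption 4.1 holds for almost every $W$.

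*Part 1.* We use an elementary observation. If two equivalence relations each have at least two classes, some pair is inequivalent under both. To see this, take $a,a'$ inequivalent under the first. If they are equivalent under the second, any element outside their second class forms the required pair with one of them.

Apply this to proportionality of the rows of $A$ and proportionality of its columns. We obtain a pair of states $K$ such that $A_{K,:}$ and $A_{:,K}$ both have rank two. Apply it again to the columns of $A_{K,:}$ and the rows of $A_{:,K}$. We obtain a pair $K'$ for which $A_{K,K'}A_{K',K}$ is invertible. Thus $\det(A_{K,:}DA_{:,K})$ is a nonzero polynomial in the diagonal matrix $D$. Choose $D_0$ with diagonal entries in $(0,1)$ such that the positive matrix

$$B=A_{K,:}D_0A_{:,K}$$

is invertible.

Fix a cell $j$ and a state $h$ with that cell index. Consider two consecutive embeddings. The first has diagonal $D_0+\theta E_{hh}$, where $\theta$ is a small function of $m_j$. The second equals a diagonal matrix $D$ on $K$ and vanishes elsewhere. Together they act on vectors supported on $K$ by

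$$D(I+\theta Z)B,\qquad Z=A_{K,h}A_{h,K}B^{-1}.$$

The matrix $Z$ has rank one. By Lemma A.2, at most eight embeddings act by $\Psi_j(0)Q(m_j)$, for any $Q:\mathcal M\to SL_2$ with values near $I$. The telescoping argument for (A.2) now runs any small program of dimension two and length $R$ with at most $8R$ embeddings.

Form a probe from a mask, the indicator of $K$, these embeddings, and the indicator of $\ast$. Its likelihood vector is given by

$$\lambda(m)^\top=v^\top Q_R(m_{j_R},\kappa)\cdots Q_1(m_{j_1},\kappa)\,A_{K,:},\qquad v^\top=A_{\ast,K}C_R>0.$$

Fix a nonzero $v'\in\mathbb R^2$ orthogonal to the positive vector $A_{K,:}\alpha$. Its entries have opposite signs, so it is independent of $v$. Put $w=\alpha\odot(A_{K,:}^\top v')$. This vector is nonzero, sums to zero, and depends on neither $W$ nor the task. By (A.1),

$$\lambda(m)=A_{K,:}^\top v+\kappa\,\phi(m)\,w/\alpha.$$

Let $b$ be the indicator of one token. For almost every $W$, the number $c(m)=b^\top W_mw$ is nonzero for all $m$. Lemma A.3 gives a prompt of length $O(R)$ that computes $\phi c$. Every function of the memory is a linear combination of conjunctions $\bigwedge_j\mathbb 1(m_j=a_j)$. Lemma C.1 therefore allows $\phi=f/c$, which proves the first claim.

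To decide a Boolean formula $f$ with values in $\{\pm1\}$, take $\phi=f\operatorname{sgn}c$. The prompt computes $f|c|$ and hence decides $f$. The function $\operatorname{sgn}c$ is a linear threshold function of the $N|\mathcal M|$ indicators $\mathbb 1(m_j=a)$.

Every linear threshold function of $r$ Boolean variables has a formula of depth $O(\log r)$: its weights can be taken to be integers with $O(r\log r)$ bits [19], and their sum can be computed and compared with zero in depth $O(\log r)$ [20]. So the predicate $\phi=1$ has depth $O(\max\{d,\log(N|\mathcal M|)\})$. Lemma C.1 gives the stated length.

*Part 2.* Write $A=\pi\mathbf 1^\top$. The hidden states are independent, so given $m$ and the prompt, the state under each mask has law $\pi$. By (B.1), $f$ is the sign of

$$p(m)=\sum_{i\in\mathcal I}b_i^\top W_m\pi,$$

which is a sum of functions of single cells. Fix all cells but the first two, and let $a\ne a'$. Then $p(a,a)+p(a',a')=p(a,a')+p(a',a)$. So $p$ cannot be positive on both equal pairs and negative on both unequal pairs. ∎
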